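\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries One sequence of superpositions approximates a continuous function for every continuous non-affine generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ismailov showed that every continuous function $f$ on $\R^n$ can be approximated on compact sets by sums and compositions of the coordinates, the map $1-t/2$, and any continuous non-affine function $g$. His expressions depend on $g$. We prove that one sequence of expressions, depending only on $f$, converges to $f$ for all continuous non-affine $g$, with no condition on smoothness or growth. More generally, a function $F(g,\x)$ is a limit of a sequence of expressions, uniformly on compact sets of such pairs $(g,\x)$, exactly when it is continuous and locally depends only on the values of $g$ on a bounded interval. We also prove two lower bounds for non-affine $f$. For any fixed sequence, a prescribed rate of convergence holds only for a meagre set of $g$. A sequence of bounded depth converges to $f$ only for a meagre set of $g$.
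\end{abstract}

\section{Introduction}

The study of what can be built from univariate functions by addition and composition goes back to Hilbert's 13th problem. Arnold~\cite{Arnold} and Kolmogorov~\cite{Kolmogorov} settled its continuous version, and Kolmogorov's theorem writes each continuous function on a cube as a finite superposition of addition and continuous univariate functions. The shape of this superposition is fixed, and the outer functions in it are adapted to the target.

In neural network theory the univariate function is prescribed and the superposition is adapted. Leshno, Lin, Pinkus and Schocken~\cite{Leshno} proved that, for a continuous function $g$, the sums $\sum c_i\,g(\mathbf a_i\cdot\x+b_i)$ are dense in $C(\R^n)$ precisely when $g$ is not a polynomial. With more layers, non-affine functions suffice in various models; see Kreinovich~\cite{Kreinovich}, Kidger and Lyons~\cite{Kidger}, and Ismailov~\cite{IsmailovIC}. Zhang, Lu and Zhao~\cite{Zhang} transfer ReLU networks to many other activation functions by constructing new weights for each of them.

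Ismailov~\cite{Ismailov} recently removed the weights altogether. He proved that any continuous non-affine $g$, the map
\[
h(t)=1-\frac t2,
\]
and the coordinate functions generate a dense class under addition and composition. An approximant is then a finite string of symbols, and the same string can be evaluated with any other function in place of $g$. His proof, however, selects the string after $g$ is given, and it treats polynomial and nonpolynomial $g$ by different methods. One may therefore ask whether the quantifiers can be exchanged.

\begin{center}
\emph{Can the approximating expressions be written down\\ without knowing anything about the non-affine generator?}
\end{center}

We show that they can (Theorem~\ref{thm:main}). For each continuous $f$, one sequence of expressions converges to $f$ for every continuous non-affine $g$. The generator may be a polynomial, a nowhere differentiable function, or a function of arbitrarily fast growth, and it may be affine on an arbitrarily long interval. We also allow the target to depend on $g$, and determine all the limits that occur with uniform convergence on compact sets (Theorem~\ref{thm:char}).

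For non-affine $f$ this generality has a price. No expression, whatever its size, has error below an explicit positive constant throughout a given neighbourhood of a generator (Theorem~\ref{thm:lower}). Hence any class of generators on which a sequence has a common rate of convergence is meagre (Corollary~\ref{cor:rate}). In particular, Theorem~\ref{thm:main} cannot be reached by a diagonal argument over countably many classes on which the approximation is uniform. Moreover, the number of nested occurrences of $g$ must tend to infinity (Theorem~\ref{thm:depth}), although no nesting is needed for any one nonpolynomial $g$.

The usual way to extract a product from $g$ is to take a second difference quotient. This requires a normalizing constant that depends on $g$, and it amplifies errors. We use three other devices, each with classical roots. The first is a case of the Funk--Hecke formula, which was applied to neural networks by Bach~\cite{Bach}, among others. It gives products exactly, up to an unknown factor. The second is a slow search followed by feedback, similar in spirit to universal adaptive control~\cite{Martensson}. The third is restoration of truth values after each logical step, an idea of von Neumann~\cite{vonNeumann}. The notion of one term with prescribed values in several algebras appears in Foster's work on independence~\cite{Foster}.

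Section~\ref{sec:main} proves the two approximation theorems. Section~\ref{sec:remarks} gives examples and discusses the hypotheses. The lower bounds are in Section~\ref{sec:lower}.

\section{Approximation by fixed expressions}\label{sec:main}

Give $C(\R)$ the topology of uniform convergence on compact sets. It is completely metrizable, and the sets
\[
B(g_0,R,\delta)=\Bigl\{g:\ \max_{|t|\le R}|g(t)-g_0(t)|<\delta\Bigr\},\qquad R,\delta>0,
\]
form a base of neighbourhoods of $g_0$. Let $\cN\subset C(\R)$ be the open set of non-affine functions, and put $X_n=\cN\times\R^n$.

\emph{Expressions} are formed from variables by the rules $E+E'$, $h(E)$ and $\mathsf g(E)$, where $\mathsf g$ is a symbol. We write $E[g](\x)$ for the value of $E$ when $\mathsf g$ is read as $g$. This value is jointly continuous in $(g,\x)$. As observed in~\cite{Ismailov}, the identities
\[
h(t)+2h(h(t))=2,\qquad h(4)=-1,\qquad h(t)-1=-t/2
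\]
produce all affine combinations with dyadic rational coefficients. They do not involve $g$, so we use such combinations freely. They also produce the identity map, so for $n=1$ every expression can be written with $\mathsf g,h,+,\circ$ alone.

\begin{theorem}\label{thm:main}
For every $f\in C(\R^n)$ there are expressions $E_1,E_2,\dots$ such that $E_k[g]\to f$ uniformly on compact subsets of $\R^n$ for every continuous non-affine $g:\R\to\R$. The convergence is also uniform when $g$ ranges over a compact subset of $\cN$.
\end{theorem}

Call $F:X_n\to\R$ \emph{locally determined} if for each point of $X_n$ there are a neighbourhood $U$ and a number $R>0$ such that $F(g,\x)=F(\tilde g,\x)$ whenever $(g,\x),(\tilde g,\x)\in U$ and $g=\tilde g$ on $[-R,R]$. Theorem~\ref{thm:main} is the case $F(g,\x)=f(\x)$ of the next result.

\begin{theorem}\label{thm:char}
A function $F:X_n\to\R$ is the limit of a sequence of expressions, uniformly on compact subsets of $X_n$, if and only if it is continuous and locally determined.
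\end{theorem}

\subsection*{Integrals and flows}

We shall need auxiliary parameters. Let $\Lambda$ be a compact metric space, possibly a point. Call $F:X_n\times\Lambda\to\R$ \emph{realizable} if there are expressions $F_{k,\lambda}$ such that
\begin{equation}\label{eq:real}
F_{k,\lambda_k}[g_k](\x_k)\to F(g,\x;\lambda)
\quad\text{whenever}\quad (g_k,\x_k,\lambda_k)\to(g,\x,\lambda)
\end{equation}
in $X_n\times\Lambda$. This is continuous convergence. On a metric space it holds if and only if the limit is continuous and the convergence is uniform on compact sets. A vector or complex valued function is realizable if its real components are.

When a convergent sequence as in \eqref{eq:real} has been fixed, we omit these arguments from $F_k$ and $F$. Then $F_k\to F$ uniformly on compact sets of any remaining variables and parameters.

\begin{lemma}\label{lem:closure}
\emph{(a)} The variables, the function $g(x_1)$, and continuous functions of the parameter are realizable. Realizability is preserved by addition, by multiplication by continuous functions of the parameter, and by substitution of realizable functions for variables.

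\emph{(b)} It is preserved by integration over a parameter with respect to a Borel probability measure.

\emph{(c)} Let $\Gamma(g,\x,z;\lambda)$ and $z_0(g,\x;\lambda)$ be realizable with values in $\R^d$, where $z\in\R^d$. Suppose that for each $(g,\x,\lambda)$ the field $\Gamma$ is locally Lipschitz in $z$, and the solution of $\dot z=\Gamma$, $z(0)=z_0$, exists on $[0,1]$. Then $z(1)$ is realizable.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:real} when coefficients are replaced by dyadic numbers within $1/k$. For (b), integrate the $k$th expressions against finitely supported positive measures with dyadic weights that converge weakly to the given measure. The integrands converge uniformly to a continuous function, so the integrals converge.

For (c), start from the $k$th expression for $z_0$ and take $2^k$ Euler steps of size $\tau=2^{-k}$ with the field $\Gamma_k$. Fix a sequence as in \eqref{eq:real} and a closed ball containing the $1$-neighbourhood of the limiting trajectory. On this ball $\Gamma$ has a Lipschitz constant $L$, and $\Gamma_k\to\Gamma$ uniformly. While the Euler points stay in the ball, their distances $e_j$ from $z(j\tau)$ satisfy
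\[
e_0\le\gamma_k,\qquad e_{j+1}\le(1+L\tau)e_j+\tau\gamma_k,
\]
where $\gamma_k\to0$. Thus $e_j\le2e^L\gamma_k$. For large $k$ the points never leave the ball, and the last one tends to $z(1)$.
\end{proof}

\subsection*{Search and correction}

The following lemma will be used twice. The function $S$ detects that a radius $p$ is large enough, and $T$ then improves any guess $y$ for the value of $F$. No quantitative information on either function is required.

\begin{lemma}\label{lem:search}
Let $F:X_n\to\R$, and let $S(g,\x,p)$ and $T(g,\x,p,y)$ be realizable. Suppose that the following hold for each $(g,\x)\in X_n$.
\begin{enumerate}
\item[(i)] $0\le S\le1$, $S(0)=0$, and $S(p)>0$ for some $p>0$.
\item[(ii)] If $S(p')>0$ for some $p'\in(0,p]$, then $T(p,F)=F$ and $|T(p,y)-F|<|y-F|$ for all $y\ne F$.
\end{enumerate}
Then $F$ is realizable.
\end{lemma}

\begin{proof}
The functions
\[
\bar S(p)=\int_0^1S(sp)\,ds,\qquad D(p)=\bar S(p+1)-2\bar S(p)
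\]
are realizable, and $|D|\le2$. Put $\nu(t)=1/((t+3)\ln(t+3))$ for $t\ge0$. This function decreases, is less than $1/3$, has a divergent integral, and is $o(1/t)$.

Let $\tau=2^{-k}$ and choose dyadic numbers $\nu_j\in[\nu(j\tau),2\nu(j\tau)]$. Define expressions by
\begin{align*}
p_0&=0,& p_{j+1}&=p_j+\tau\bigl(\nu_j+D_k(p_j)\bigr),& P_k&=p_{k2^k},\\
y_0&=0,& y_{j+1}&=T_k(P_k,y_j),& E_k&=y_k.
\end{align*}
Fix $(g_k,\x_k)\to(g,\x)$. We shall show that $E_k\to F$.

We first find two barriers for the points $p_j$. Let $\rho=\inf\{p>0:S(p)>0\}$. Then $\bar S=0$ on $[0,\rho]$ and $\bar S>0$ on $(\rho,\infty)$. Thus $D\ge0$ on $[0,\rho]$ and $D(\rho)>0$. Choose $\rho<a'<a$ such that $D>0$ on $[\rho,a]$.

For $p\ge\rho+1$ we have $\bar S(p)\ge c/p$, where $c=\int_0^{\rho+1}S>0$. Since $\bar S$ is bounded, there are arbitrarily large $b$ with $\bar S(b+1)\le\frac32\bar S(b)$, and for these $D(b)\le-c/(2b)$. Since $\nu(t)=o(1/t)$, we can choose such a $b>a+1$, and then $b'\in(b-1,b)$, so that
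\begin{equation}\label{eq:barrier}
D+2\nu\bigl((b-1)/3\bigr)<0\quad\text{on }[b',b].
\end{equation}
Finally choose $t_0$ with $\int_0^{t_0}\nu>2a$.

For all large $k$ we have $k>t_0+1$ and $3\tau<\min(a-a',b-b')$. Also $|D_k-D|\le\nu(t_0)/2$ on $[0,b]$, $D_k>0$ on $[a',a]$, and \eqref{eq:barrier} holds with $D_k$ in place of $D$. Every step from a point of $[0,b]$ then has length at most $3\tau$. If $p_j\in[0,a']$ and $j\tau\le t_0$, then
\[
p_{j+1}-p_j\ge\tau\nu(j\tau)/2 .
\]
By the choice of $t_0$, the sequence increases until it enters $[a',a]$, and it does so at an index $j$ with $j\tau\le t_0+\tau$.

From then on it stays in $[a',b]$. A step from $[a',a]$ is positive. A step from $(a,b')$ is too short to leave $[a',b]$. If $p_j\in[b',b]$, then $j\tau\ge(b-1)/3$ by the bound on the steps, so the next step is negative by \eqref{eq:barrier}. Hence $P_k\in[a',b]$ for all large $k$.

Now let $0<\varepsilon<1$ and $L=|F|+1$. Since $a'>\rho$, condition (ii) applies to every $p\in[a',b]$. By compactness there is $\eta\in(0,\varepsilon/2]$ such that
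\[
|T(p,y)-F|\le|y-F|-2\eta
\quad\text{for } p\in[a',b],\ \ \varepsilon/2\le|y-F|\le L.
\]
For large $k$ we have $|T_k-T|\le\eta$ on $[a',b]\times[F-L,F+L]$. By induction, $|y_j-F|\le L$ and
\[
|y_{j+1}-F|\le\max\{|y_j-F|-\eta,\ \varepsilon\}.
\]
Therefore $|E_k-F|\le\varepsilon$ once also $k\ge L/\eta$.
\end{proof}

\subsection*{Multiplication}

\begin{lemma}\label{lem:product}
The function $F(g,u,v)=uv$ is realizable. Hence products of realizable functions are realizable.
\end{lemma}

\begin{proof}
Put $\varphi(s)=(1-s^2)^3$. For $b\in\R$ and $\ell\ge0$ let
\[
A(b,\ell)=\frac34\int_{-1}^1g(b+\ell s)(5s^2-1)(1-s^2)\,ds
=\frac18\int_{-1}^1g(b+\ell s)\varphi''(s)\,ds.
\]
This function has three properties.
\begin{enumerate}
\item[(A1)] It is continuously differentiable in $\ell>0$.
\item[(A2)] It vanishes if $\ell=0$ or if $g$ is affine on $[b-\ell,b+\ell]$.
\item[(A3)] If $g$ is not affine on $[-q,q]$, then $A(b,\ell)\ne0$ for some $|b|\le q$ and $0<\ell\le1$.
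\end{enumerate}
For (A1), substitute $t=b+\ell s$. Property (A2) holds because $\varphi''$ is orthogonal to $1$ and $s$. For (A3), note that $A(b,\ell)=\ell^2G_\ell''(b)/8$, where $G_\ell(b)=\int_{-1}^1g(b+\ell s)\varphi(s)\,ds$. If all $G_\ell$ with $0<\ell\le1$ are affine on $[-q,q]$, then letting $\ell\to0$ shows that $g$ is affine there.

Let $\mu$ be the uniform probability measure on the unit sphere of $\R^5$. For $w\in\R^5\setminus\{0\}$ and $r\ge0$ we have the Funk--Hecke identity
\begin{equation}\label{eq:FH}
\int g(b+r\,w\cdot\xi)\,\xi_i\xi_j\,d\mu(\xi)=\frac{A(b,r|w|)}{4|w|^2}\,w_iw_j,\qquad i\ne j.
\end{equation}
To check it, put $e=w/|w|$. The matrix $M=\int g(b+r\,w\cdot\xi)(5\xi\xi^T-I)\,d\mu$ has trace zero and commutes with all orthogonal maps fixing $e$. Hence $M=\frac14(e^TMe)(5ee^T-I)$. The variable $e\cdot\xi$ has density $\frac34(1-s^2)$, so $e^TMe=A(b,r|w|)$. The off-diagonal entries give \eqref{eq:FH}.

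Take real variables $q,u,v$, a complex variable $z$, and parameters $(a,r,s)\in[-1,1]\times[0,1]^2$. Write $\langle\,\cdot\,\rangle$ for the average over these parameters. Set
\[
w=(1,u,v,\operatorname{Re}z,\operatorname{Im}z),\qquad
\kappa=\frac{A(aq,r|w|)}{4|w|^2}.
\]
By \eqref{eq:FH} and Lemma~\ref{lem:closure}, the functions $\kappa uv$, $\kappa z$ and $\kappa uz$ are realizable. Since $|w|\ge1$, the real function $\kappa$ is locally Lipschitz in $z$. Its size and sign are unknown, so we use it only as a speed of rotation.

First consider
\[
\dot z=is\kappa\,(z-uv),\qquad z(0)=y\in\R.
\]
The distance $|z-uv|$ is conserved. Thus the solution exists on $[0,1]$, and $z(1)=uv+e^{i\alpha}(y-uv)$ with $\alpha=s\int_0^1\kappa\,dt$. By Lemma~\ref{lem:closure}, the function
\[
T_0(g,q,u,v,y)=\Bigl\langle\frac{y+\operatorname{Re}z(1)}2\Bigr\rangle
=uv+\Bigl\langle\cos^2\frac\alpha2\Bigr\rangle(y-uv)
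\]
is realizable. Suppose that $g$ is not affine on $[-q,q]$ and that $y\ne uv$. By (A3) and $|w|\ge1$, there are $a,r$ for which the initial value $\kappa_0$ of $\kappa$ is nonzero. As $s\to0$ we have $\alpha=s\kappa_0+o(s)$, so $\cos^2(\alpha/2)<1$ for some parameters. This quantity is continuous in the parameters, because $z(1)$ is. Consequently
\begin{equation}\label{eq:contract}
|T_0-uv|<|y-uv|.
\end{equation}

Next put $q=u=p$ and $v=0$, and consider $\dot z=is\kappa pz$, $z(0)=1$. Now $|z|=1$ and $|w|=\sqrt{p^2+2}$, so $\kappa$ is constant along the solution. The function
\[
S(g,p)=\Bigl\langle\frac{1-\operatorname{Re}z(1)}2\Bigr\rangle
=\Bigl\langle\sin^2\frac{s\kappa p}2\Bigr\rangle
\]
is realizable, takes values in $[0,1]$, and vanishes at $p=0$. By (A3) it is positive for large $p$. By (A2), if $S(g,p')>0$ and $0<p'\le p$, then $g$ is not affine on $[-2p-2,2p+2]$. In view of \eqref{eq:contract}, Lemma~\ref{lem:search} applies with $\x=(u,v)$, this $S$, and $T=T_0(g,2p+2,u,v,y)$.
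\end{proof}

\subsection*{Continuous functionals}

All polynomials are now realizable. The Weierstrass theorem does not finish the proof, because the error in a product may tend to zero arbitrarily slowly, depending on $g$. We need a computation in which errors do not accumulate.

\begin{lemma}\label{lem:functional}
Let $H(g,\x;\zeta)$ be realizable, with parameter $\zeta$ in a compact metric space $Z$. If $\Phi:C(Z)\to\R$ is bounded and continuous, then $\Phi(H(g,\x;\cdot))$ is realizable.
\end{lemma}

\begin{proof}
Applying Lemmas~\ref{lem:closure} and~\ref{lem:product} to $\dot z=u(1-z^2)$, $z(0)=0$, shows that $\tanh u$ is realizable. Let the expressions $\beta_k$ realize $\beta(u)=\tanh(2u)/\tanh2$, and let $\sigma_k$ be the $k$-fold iterate of $\beta_k$. We claim that if $g_k\to g$ in $\cN$ and $0<\varepsilon\le1/4$, then for all large $k$
\begin{equation}\label{eq:sign}
|\sigma_k(u)|\le1+\varepsilon\quad(|u|\le4),\qquad
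|\sigma_k(u)-\sgn u|\le\varepsilon\quad(\varepsilon\le|u|\le4).
\end{equation}
Indeed, $\beta$ is odd and increasing, is strictly concave on $[0,\infty)$, and fixes $1$. So there is $\eta\in(0,\varepsilon/2]$ with $\beta(u)\ge u+2\eta$ on $[\varepsilon,1-\varepsilon/2]$ and $\beta(u)\le u-2\eta$ on $[1+\varepsilon/2,4]$. Once $|\beta_k-\beta|\le\eta$ on $[-4,4]$, we obtain
\begin{align*}
|\beta_k(u)|&\le\max\{|u|-\eta,\,1+\varepsilon\}&&(|u|\le4),\\
\beta_k(u)\sgn u&\ge\min\{|u|+\eta,\,1-\varepsilon\}&&(\varepsilon\le|u|\le4).
\end{align*}
Iteration gives \eqref{eq:sign} when also $k\ge4/\eta$.

Call a number \emph{true} if it is within $\varepsilon$ of $1$, and \emph{false} if it is within $\varepsilon$ of $-1$. Define
\[
u\vee u'=\sigma_k(u+u'+1),\qquad u\wedge u'=\sigma_k(u+u'-1).
\]
Under \eqref{eq:sign} both operations preserve $[-1-\varepsilon,1+\varepsilon]$. On this interval a disjunction is true if one argument is true, and false if both are false. The dual statement holds for conjunction. These rules extend to any number of arguments, with the same $\varepsilon$. An empty disjunction means $-1$.

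Replace $H$ by $\tanh H$, change $\Phi$ accordingly, and rescale its values. We may then assume that $H(g,\x;\cdot)$ lies in the open unit ball $O$ of $C(Z)$ and that $\Phi:O\to[0,1]$ is continuous. Let $\phi_1,\phi_2,\dots$ be dense in $O$. For $t\in[0,1]$ put
\[
r_i(t)=\min\bigl\{1,\ \dist(\phi_i,\{\psi\in O:\Phi(\psi)\le t\})\bigr\},
\]
the distance to the empty set being infinite. Choose a finite set $Z_k\subset Z$ such that each point of $Z$ is within $1/k$ of a point of $Z_k$ at which $\phi_1,\dots,\phi_k$ differ from their values at the first point by at most $1/k$. Define
\begin{gather*}
\Theta_{k,t}=\bigvee_{\substack{i\le k\\ \Phi(\phi_i)>t}}\ \bigwedge_{\zeta\in Z_k}\ \bigwedge_{\pm}\
\sigma_k\Bigl(r_i(t)\pm\bigl(H_{k,\zeta}-\phi_i(\zeta)\bigr)\Bigr),\\
E_k=2^{-k}\sum_{j=1}^{2^k}\frac{1+\Theta_{k,j2^{-k}}}2,
\end{gather*}
where the constants are rounded to dyadic numbers within $1/k$.

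Fix $(g_k,\x_k)\to(g,\x)$ and put $\phi=H(g,\x;\cdot)$. For large $k$ all the displayed arguments of $\sigma_k$ lie in $[-4,4]$. The smallest argument in the $i$th conjunction is
\begin{equation}\label{eq:margin}
r_i(t)-\|\phi-\phi_i\|+o(1),
\end{equation}
uniformly in $i\le k$ and $t$. Given $\gamma>0$, choose $\theta\in(0,1)$ such that the closed ball of radius $\theta$ about $\phi$ lies in $O$ and $|\Phi-\Phi(\phi)|<\gamma$ on it. Take $\varepsilon=\min(\gamma,\theta/4)$, and fix $i_0$ with $\|\phi-\phi_{i_0}\|\le\theta/3$.

If $t\le\Phi(\phi)-\gamma$ and $k\ge i_0$, then $i_0$ occurs in $\Theta_{k,t}$ and $r_{i_0}(t)\ge2\theta/3$. For this index, \eqref{eq:margin} is at least $\theta/3+o(1)$. If $t\ge\Phi(\phi)+\gamma$, then the ball lies in $\{\Phi\le t\}$, and every $\phi_i$ that occurs lies outside the ball. For all these indices, \eqref{eq:margin} is at most $-\theta+o(1)$.

Hence, for all large $k$ and uniformly in $t$, the number $\Theta_{k,t}$ is true in the first case and false in the second. For every $t$ its modulus is at most $1+\varepsilon$. It follows that $\limsup|E_k-\Phi(\phi)|\le3\gamma$. Since $\gamma$ is arbitrary, the lemma is proved.
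\end{proof}

\subsection*{The general case}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:char}]
Let $F$ be continuous and locally determined. Put $Y=\R^n\times\R\times C[-1,1]$. This is $C(Z)$, where $Z$ consists of $[-1,1]$ and $n+1$ isolated points. The map
\[
\pi(g,\x,p)=\bigl(\x,\ p,\ g(p\,\cdot)|_{[-1,1]}\bigr)\in Y
\]
is realizable as a function with parameter in $Z$.

The restriction of $\pi$ to $p>0$ is open. Indeed, let $(\x_k,p_k,\phi_k)\to\pi(g,\x,p)$ with $p>0$. Extend $e_k(s)=\phi_k(s)-g(p_ks)$ from $[-1,1]$ to $\R$ by its endpoint values, and put $g_k(t)=g(t)+e_k(t/p_k)$. Then $g_k\to g$, and for large $k$ we have $g_k\in\cN$ and $\pi(g_k,\x_k,p_k)=(\x_k,p_k,\phi_k)$.

Let $W$ be the interior of the set of points of $\pi(X_n\times(0,\infty))$ on whose preimage $F(g,\x)$ is constant. These constant values define a function $\tilde F$ on $W$. It is continuous because $F$ is continuous and $\pi$ is open.

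For each $(g,\x)$ we have $\pi(g,\x,p)\in W$ for all large $p$. To see this, enlarge $R$ and shrink $U$ in the definition of local determination, so that $U=B(g,R,\delta)\times V$ with $V$ open. For $p>R$, every fibre of $\pi$ that meets $U\times\{p\}$ is contained in it, and $F$ is constant on that fibre. Hence the open set $\pi(U\times(R,\infty))$ lies in $W$.

On $W$ define
\[
\Phi_0=\frac{\min\{1,\dist(\cdot,Y\setminus W)\}}{1+|\tilde F|},\qquad \Phi_1=\Phi_0\tilde F,
\]
and extend both by zero. They are bounded and continuous on $Y$. By Lemma~\ref{lem:functional}, the functions $S=\Phi_0\circ\pi$ and $SF=\Phi_1\circ\pi$ are realizable. The function $S$ satisfies condition (i) of Lemma~\ref{lem:search}. By Lemmas~\ref{lem:closure} and~\ref{lem:product},
\[
T(p,y)=y-y\int_0^1S(sp)\,ds+\int_0^1S(sp)F\,ds
\]
is realizable. Since $T-F=(1-\bar S(p))(y-F)$, condition (ii) holds too. Hence $F$ is realizable. This also proves Theorem~\ref{thm:main}.
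\end{proof}

\subsection*{Structure of bounded expressions}

Listing the occurrences of $\mathsf g$, we can evaluate any expression by a scheme
\begin{equation}\label{eq:scheme}
y_j=g(u_j)\quad(1\le j\le m),\qquad E[g](\x)=u_{m+1},
\end{equation}
where $u_j$ is an affine function of $\x,y_1,\dots,y_{j-1}$ that does not depend on $g$. We always take the scheme to be \emph{reduced}: the affine functions $u_1,\dots,u_m$ are distinct, and each $y_j$ has a nonzero coefficient in some later $u_l$. This is achieved by repeatedly merging equal $u_j$ and deleting unused $y_j$.

Let $B=B(g_0,R,\delta)$, and let $V\subset\R^n$ be open. Regard $\y$ as a free variable. Call $(\x,\y)\in V\times\R^m$ \emph{admissible} if, for each $j\le m$,
\[
|u_j(\x,\y)|>R\qquad\text{or}\qquad|y_j-g_0(u_j(\x,\y))|<\delta .
\]
Evaluating \eqref{eq:scheme} with $g\in B$ and $\x\in V$ gives an admissible point.

\begin{lemma}\label{lem:confine}
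\emph{(a)} For each admissible $(\x,\y)$ there are $g_i\in B$ and $\x_i\to\x$ in $V$ such that $E[g_i](\x_i)\to u_{m+1}(\x,\y)$.

\emph{(b)} If $E$ is bounded on $B\times V$, then $|u_j|\le R$ for all $j\le m$ at every admissible point. In particular, on $B\times V$ the value $E[g](\x)$ depends only on $\x$ and $g|_{[-R,R]}$.
\end{lemma}

\begin{proof}
(a) The admissible set is open. The points at which $u_1,\dots,u_m$ take distinct values are dense in it, since only finitely many hyperplanes are excluded. At such a point, add to $g_0$ narrow tent functions with disjoint supports, centred at the $u_j$ and of heights $y_j-g_0(u_j)$. When $|u_j|>R$, take the support outside $[-R,R]$. The resulting $g$ lies in $B$ and satisfies $g(u_j)=y_j$ for all $j$. Thus $E[g](\x)=u_{m+1}(\x,\y)$ there, and (a) follows by density.

(b) Otherwise let $j\le m$ be the largest index for which $|u_j|>R$ at some admissible point. Keep $\x,y_1,\dots,y_{j-1}$ from this point, give $y_j$ an arbitrary real value, and set $y_l=g_0(u_l)$ successively for $l>j$. All these points are admissible. By maximality, $|u_l|\le R$ for $j<l\le m$, so these $u_l$ and $y_l$ stay bounded as $y_j$ varies. By (a), so does $u_{m+1}$. But $y_j$ has a nonzero coefficient in some $u_l$ with $j<l\le m+1$, and the other arguments of $u_l$ stay bounded. This is a contradiction.
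\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:char}]
Let $E_k\to F$ uniformly on compact sets. Since $X_n$ is metrizable, $F$ is continuous. Each point of $X_n$ has a neighbourhood $B(g_0,R,\delta)\times V\subset X_n$ on which all $E_k$ with large $k$ are bounded. Otherwise a subsequence of the $E_k$ would be unbounded along a sequence converging to that point, contrary to uniform convergence on compact sets. By Lemma~\ref{lem:confine}(b), on this neighbourhood these $E_k$ depend only on $\x$ and $g|_{[-R,R]}$. So does their limit.
\end{proof}

\section{Some remarks}\label{sec:remarks}

\begin{remark}
The class $\cN$ cannot be enlarged when $f$ is non-affine, since $E[g]$ is affine whenever $g$ is. Nor can $h$ be omitted, as it can for the special generator constructed in~\cite{Ismailov}. An expression without $h$ vanishes at the origin for every $g$ with $g(0)=0$.
\end{remark}

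\begin{remark}
Let $g_1,\dots,g_m\in\cN$ be distinct, and let $f_1,\dots,f_m\in C(\R^n)$ be arbitrary. Choose $R$ so that the restrictions of the $g_j$ to $[-R,R]$ differ. Choose continuous functions $\chi_j$ on $C[-R,R]$ that equal $1$ at the $j$th restriction and $0$ at the others. Theorem~\ref{thm:char}, applied to $\sum_j\chi_j(g|_{[-R,R]})f_j(\x)$, gives one sequence with $E_k[g_j]\to f_j$ for every $j$.
\end{remark}

\begin{remark}
The continuous function
\[
F(g,\x)=\sum_{j=1}^\infty2^{-j}\arctan g(j)
\]
is not locally determined, although its partial sums are. Thus the realizable functions are not closed under uniform limits. In fact no sequence satisfies $E_k[g]\to F(g,\cdot)$ uniformly on a ball $V$ for each $g\in\cN$ separately. By Baire's theorem such a sequence would be uniformly bounded on some $B(g_0,R,\delta)\times V\subset X_n$. By Lemma~\ref{lem:confine}(b), its limit there would not depend on $g(j)$ for $j>R$.
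\end{remark}

\begin{remark}
A scheme \eqref{eq:scheme} is a feedforward network with skip connections. Theorem~\ref{thm:main} therefore gives one sequence of such networks, with dyadic weights, that converges to $f$ for every continuous non-affine activation function. Our construction uses the skip connections. Lemma~\ref{lem:confine} and the results below hold, with the same proofs, for arbitrary real weights.
\end{remark}

\section{Can the rate or the depth be controlled?}\label{sec:lower}

For one given generator, any rate of convergence is obtained by passing to a subsequence. We now show that this fails when all generators must be served at once, however large the expressions are allowed to be.

Throughout this section, $V\subset\R^n$ is an open ball, $\|\cdot\|_V$ is the supremum norm on it, and $f\in C(\R^n)$ is not affine on $V$. There are then points $\x^+,\x^-\in V$, with midpoint $\x^0$, such that
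\[
\Delta=|f(\x^+)+f(\x^-)-2f(\x^0)|>0.
\]

\begin{theorem}\label{thm:lower}
Let $B=B(g_0,R,\delta)$ and $M=\max_{[-R,R]}|g_0|$. Let $\omega$ be the modulus of continuity of $g_0$ on $[-2R,2R]$. If $0<\eta\le1/4$ and $\omega(4R\eta)+4M\eta<\delta$, then every expression $E$ satisfies
\[
\sup_{g\in B}\|E[g]-f\|_V\ge\frac{\eta\Delta}3 .
\]
\end{theorem}

\begin{proof}
Denote the supremum by $\varepsilon$ and assume it is finite. Then $E$ is bounded on $B\times V$. Evaluate \eqref{eq:scheme} with $g_0$ at $\x^0$ and $\x^\pm$, and denote the resulting values by $y_j^0,u_j^0$ and $y_j^\pm,u_j^\pm$. By Lemma~\ref{lem:confine}(b), for $j\le m$ these $u_j$ have modulus at most $R$, so these $y_j$ have modulus at most $M$. Put
\[
\y=\y^0+\eta(\y^++\y^--2\y^0).
\]
Since the $u_j$ are affine and $\x^++\x^--2\x^0=0$,
\[
u_j(\x^0,\y)=u_j^0+\eta(u_j^++u_j^--2u_j^0),\qquad j\le m+1.
\]
For $j\le m$ this gives
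\[
|y_j-g_0(u_j(\x^0,\y))|\le4M\eta+\omega(4R\eta)<\delta,
\]
so $(\x^0,\y)$ is admissible. By Lemma~\ref{lem:confine}(a), $u_{m+1}(\x^0,\y)$ is within $\varepsilon$ of $f(\x^0)$. So is $u_{m+1}^0$. Therefore
\[
2\varepsilon\ge\eta\,|u_{m+1}^++u_{m+1}^--2u_{m+1}^0|\ge\eta(\Delta-4\varepsilon),
\]
and $\varepsilon\ge\eta\Delta/(2+4\eta)\ge\eta\Delta/3$.
\end{proof}

For a locally Lipschitz $g_0$ and $\delta\le1$, the theorem gives a lower bound $c\delta$, where $c>0$ is independent of $E$ and $\delta$.

\begin{corollary}\label{cor:rate}
For any expressions $E_k$ and positive numbers $\varepsilon_k\to0$, the set of $g\in C(\R)$ with $\|E_k[g]-f\|_V=O(\varepsilon_k)$ is meagre.
\end{corollary}

\begin{proof}
This set is the union over $N\in\mathbb N$ of the closed sets
\[
\{g:\ \|E_k[g]-f\|_V\le N\varepsilon_k\text{ for all }k\}.
\]
By Theorem~\ref{thm:lower}, none of them contains a neighbourhood $B$.
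\end{proof}

The \emph{depth} of an expression is the largest number of nested occurrences of $\mathsf g$ in it. For each fixed nonpolynomial $g$, expressions of depth one are dense~\cite{Leshno,Ismailov}.

\begin{theorem}\label{thm:depth}
If the expressions $E_k$ have bounded depth, then the set of $g\in C(\R)$ with $\|E_k[g]-f\|_V\to0$ is meagre. In particular, the depths tend to infinity in every sequence that satisfies Theorem~\ref{thm:main} for a non-affine $f$.
\end{theorem}

\begin{proof}
Let the depths be at most $L$, and suppose that the set $G$ in question is not meagre. Then for some $N$ the set $\{g\in G:\sup_k\|E_k[g]\|_V\le N\}$ is dense in some $B=B(g_0,R,\delta)$. By continuity, $|E_k|\le N$ on $B\times V$ for all $k$. Put $M=\max_{[-R,R]}|g_0|$ and fix $\x\in V$.

In the scheme of $E_k$, define the level of $y_j$ to be one more than the largest level of a $y_i$ occurring in $u_j$, or $1$ if none occurs. Reduction does not raise levels, so they are at most $L$. Fix $l\le m+1$. Let $c_j$ be the coefficient of $y_j$ in $u_l$, and let $C_d$ be the sum of the $|c_j|$ at level $d$.

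For a given $d$, define two admissible points by setting, successively,
\[
y_j=g_0(u_j)\pm\frac\delta2\sgn c_j\quad\text{at level }d,\qquad
y_j=g_0(u_j)\quad\text{at all other levels}.
\]
Their coordinates agree below level $d$ and differ by $\delta\sgn c_j$ at level $d$. By Lemma~\ref{lem:confine}, their coordinates above level $d$ have modulus at most $M$, and $|u_l|\le\max(N,R)$ at both points. Subtracting the two values of $u_l$ gives
\[
\delta C_d\le2\max(N,R)+2M\sum_{d'>d}C_{d'} .
\]
Downward induction on $d$ yields $\sum_j|c_j|\le C$, with $C$ independent of $k$ and $l$.

Let $g,\tilde g\in B$, and let $\omega_g$ be the modulus of continuity of $g$ on $[-R,R]$. Evaluate the scheme with both functions, and let $e_d$ be the largest difference between corresponding $y_j$ of level at most $d$. All arguments of $g$ and $\tilde g$ lie in $[-R,R]$. Hence
\[
e_0=0,\qquad e_d\le\max_{[-R,R]}|g-\tilde g|+\omega_g(Ce_{d-1}),\qquad
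|E_k[g](\x)-E_k[\tilde g](\x)|\le Ce_L .
\]
So the maps $g\mapsto E_k[g](\x)$ are equicontinuous at each point of $B$. They converge to $f(\x)$ on a dense subset, and therefore on all of $B$.

Choose a polynomial $P\in B$. Then $cP\in B$ for all $c$ near $1$. The functions $c\mapsto E_k[cP](\x)$ are polynomials whose degrees are bounded in terms of $L$ and $P$. They converge to the constant $f(\x)$ on an interval, and hence also at $c=0$. Thus the affine functions $E_k[0]$ converge to $f$ at every point of $V$. This makes $f$ affine on $V$, a contradiction.

The last assertion follows by applying the first to subsequences, since $\cN$ is not meagre.
\end{proof}

\end{document}
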